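# Duality of Undiscounted Markov Decision Processes without Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosaia [2021] proved that the payoffs and the long-run state-action frequencies of an undiscounted Markov decision process (MDP) are linked by a smooth conjugate duality, provided that utility shocks are independent over time. This paper extends the theorem to serially correlated shocks. For every shock process satisfying a fading-memory and a full-support condition, the conjugate of the value is continuously differentiable, and one cross-section identifies the payoffs exactly as far as it does under independence. For Gaussian ARMA shocks and several other classes the value is continuously differentiable too, so that the entire theorem survives. Two examples show that each of these properties can fail outside the stated conditions, even for Markov shocks with a positive transition density. The identification result extends to fixed effects and to discounting.

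## Introduction

Most of what is known about inverting dynamic discrete choice models rests on the Conditional Independence assumption of Rust [1987]. If shocks are drawn afresh in each period, the agents found in any state are a random sample, and choice probabilities can be inverted one state at a time [Hotz and Miller, 1993]. With persistent shocks this is no longer possible. Agents select into states according to their past shocks, and their continuation values depend on variables that the analyst does not see.

For undiscounted models with i.i.d. shocks, Rosaia [2021, Theorem 2] showed that the value $w$ and a generalized entropy $w^*$ of state-action frequencies are continuously differentiable convex conjugates. Their gradients map payoffs to frequencies and back. His proof writes $w^*$ as an average of static entropies, a formula that is lost under serial correlation. He also allows for time-invariant fixed effects, with shocks that are i.i.d. given the type.¹

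This paper removes Conditional Independence from that theorem. Once $w^*$ is suitably defined, conjugacy is easy. The substance lies in the two differentiability statements.

First, $w^*$ is continuously differentiable for a broad class of linear and nonlinear shock processes, with no need for an i.i.d. component. As a consequence, given the law of the shocks, the frequencies identify the payoffs up to the same $|X|$-dimensional subspace as in the i.i.d. model.

Second, $w$ is continuously differentiable for vector ARMA$(p,q)$ shocks, subject to a rank condition on the coefficients. When $q\ge p$, any full-support innovation density with a finite mean will do. When $p>q$, the news carried by a shock can exactly offset its current payoff, leaving a positive mass of agents indifferent. I show that this does occur with Laplace innovations, and that it never occurs with Gaussian or Gumbel ones.

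Earlier identification results with persistent unobservables draw on panels, instruments or covariate variation.² To my knowledge, invertibility of the map from payoffs to stationary frequencies was not known even for Gaussian AR(1) shocks. One step of the proof is borrowed from dynamic mechanism design: an optimal policy determines how the value varies with private information.³ What must be added is a passage from frequencies to a common policy, and from that policy to all of the flow payoffs.

Section 1 sets up the model and Section 2 states the duality theorem. Sections 3 and 4 apply it to identification and inversion, and Section 5 contains two extensions. All longer proofs are in the Appendix.

¹ For static duality see Chiong, Galichon and Shum [2016] and Galichon and Salanié [2022]. Neu, Jonsson and Gómez [2017] treat entropy-regularized average-reward MDPs. For discounted MDPs, Schlaginhaufen and Kamgarpour [2023] describe the identified set through the subdifferential of an arbitrary convex regularizer. The issue here is whether the regularizer induced by correlated shocks is differentiable.

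² See Heckman and Navarro [2007], Kasahara and Shimotsu [2009], Hu and Shum [2012] and Berry and Compiani [2023]. Several of these papers also recover the law of the unobservables, which I take as known. Norets [2009] and Reich [2018] estimate models with autoregressive shocks. Norets [2010] proves that discounted expected values are differentiable in the parameters when some state variables do not affect transitions, a counterpart of case D1 below.

³ See Milgrom and Segal [2002] and Pavan, Segal and Toikka [2014]. Kruse and Strack [2019] prove a related uniqueness result for the transfers implementing a stopping rule.

## 1 Undiscounted MDPs with correlated shocks

### 1.1 Environment

The sets $X$ of states and $A$ of actions are finite, and $|A|\ge2$. Action $a$ in state $x$ at date $t$ pays $u(a,x)+\epsilon_t(a)$. The next state is drawn from $T(\cdot|a,x)$, independently of the shocks. I write $T(a,x)\cdot W=\sum_yT(y|a,x)W(y)$.

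Shocks are driven by i.i.d. innovations $\zeta_t\in\mathbb R^m$ with law $F$:
$$\epsilon_t=e(z_t),\qquad z_t=(\zeta_t,\zeta_{t-1},\dots).$$
The agent observes the history $z_t$. The analyst does not, but knows $e$, $F$ and $T$. Let $P$ be the law of $z_t$. For a history $z=(z^0,z^1,\dots)$, let $(\zeta,z)$ be the history after one more innovation $\zeta$.

**Assumption 1.** *(Fading memory) There are numbers $L_k>0$ with $\sum_k(k+1)L_k<\infty$ such that*
$$\max_a|e_a(z)-e_a(z')|\le\sum_{k\ge0}L_k|z^k-z'^k|\quad\text{for all }z,z'\in Z.$$
*Here $Z$ is the separable Banach space of histories with $\|z\|\equiv\sum_j\ell_j|z^j|<\infty$, and $\ell_j=\sum_{k\ge j}L_k$.*

**Assumption 2.** *(Full support) $F$ has a finite mean and support $\mathbb R^m$. For each action $b$ there is $h_b\in\mathbb R^m$ such that*
$$\liminf_{r\to\infty}\frac{e_b(rh_b,0,0,\dots)-e_a(rh_b,0,0,\dots)}{r}>0\quad\text{for all }a\ne b.$$

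**Assumption 3.** *(Accessibility) Every nonempty proper subset of $X$ can be left with positive probability from one of its states by some action.*

These assumptions are maintained throughout, except in Proposition 2(b). They imply $\int\|z\|\,dP<\infty$.

**Examples.** Rosaia's model is $e(z)=z^0$, with $F$ absolutely continuous. For any $F$ as in Assumption 2, the assumptions also cover $\epsilon_t=g(\epsilon_{t-1})+\zeta_t$ with $g$ a contraction, and $\epsilon_t=\sum_k\Psi_k\zeta_{t-k}$ with $\sum_kk|\Psi_k|<\infty$ and $\operatorname{rank}\Psi_0=|A|$. The latter class includes the stationary *ARMA$(p,q)$ shocks*
$$\epsilon_t=\sum_{k=1}^p\Phi_k\epsilon_{t-k}+\sum_{k=0}^q\Theta_k\zeta_{t-k},$$
for which I always require $\operatorname{rank}\Theta_0=|A|$ and $\det(I-\sum_k\Phi_ks^k)\neq0$ for complex $|s|\le1$.

### 1.2 Optimality

For a function $\phi$ on $X\times Z$, let $\bar\phi(y,z)=\int\phi(y,(\zeta,z))\,dF(\zeta)$, and let $\bar\phi(z)\in\mathbb R^X$ collect these values.

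**Definition 1.** A *steady state* is a probability measure $\rho$ on $A\times X\times Z$, with marginal $P$ on $Z$, such that
$$\int\phi(x,z)\,d\rho=\int T(a,x)\cdot\bar\phi(z)\,d\rho\quad\text{for all bounded Borel }\phi.\tag{1}$$
Its *frequency* $\mu^\rho$ is its marginal on $A\times X$. It is *optimal* under $u$ if it attains the *value*
$$w(u)=\max_\rho\Big[\mu^\rho\cdot u+\int e_a(z)\,d\rho\Big].$$
The vector $u$ *rationalizes* $\mu$ if $\mu$ is the frequency of a steady state that is optimal under $u$.

In words, a steady state is a population that reproduces itself over time. States and shocks are generally correlated in it.

### 1.3 Recursive formulation

The next result shows that Definition 1 agrees with individual optimization. A *strategy* may be randomized and may depend on everything the agent has observed.

**Proposition 1.** *For every $u$ there is a function $V$ on $X\times Z$, 1-Lipschitz in $z$, such that*
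$$V(x,z)+w(u)=\max_aQ(a,x,z),\qquad Q(a,x,z)\equiv u(a,x)+e_a(z)+T(a,x)\cdot\bar V(z).\tag{2}$$
*A steady state is optimal if and only if it almost surely selects maximizers in (2). From every initial $(x,z)$, the highest long-run expected average payoff is $w(u)$, and any strategy selecting maximizers attains it.*

## 2 Duality

Let $M$ be the set of probability vectors $\mu$ on $A\times X$ with $\sum_a\mu(a,y)=\sum_{a,x}\mu(a,x)T(y|a,x)$ for all $y$. Let $M_+$ be the set of its strictly positive elements. Define the *generalized entropy* by
$$w^*(\mu)=-\max\Big\{\int e_a(z)\,d\rho:\ \rho\text{ is a steady state and }\mu^\rho=\mu\Big\}$$
on $M$, and by $+\infty$ elsewhere. Finally, let
$$N=\{d:\ d(a,x)=k+W(x)-T(a,x)\cdot W\text{ for some }k\in\mathbb R,\ W\in\mathbb R^X\}.$$
These are the constants plus the shaping terms of Ng, Harada and Russell [1999]. Uniformly random actions generate a point of $M_+$. Hence $M_+$ is the relative interior of $M$, and the affine hull of $M$ is parallel to $N^\perp$. Thus $d\in N$ exactly when $\mu\cdot d$ is constant on $M$. By Rosaia [2021, Lemma 1], $\dim N=|X|$. Derivatives of $w^*$ are taken within the affine hull, so $\nabla w^*\in N^\perp$.

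Call $F$ *analytic* if its characteristic function has no real zero and its density $\varphi$ extends holomorphically to a strip $\{\zeta+i\zeta':|\zeta'|<c\}$, with $|\varphi(\zeta+i\zeta')|\le C\exp(-c|\zeta|)$ for some $c,C>0$. Nondegenerate Gaussian laws and products of Gumbel laws are analytic.

**Definition 2.** The shocks are *diffuse* in each of the following cases.

- **D1.** $\zeta_t=(\xi_t,\eta_t)$, where $\xi_t\in\mathbb R^A$ is absolutely continuous and independent of $\eta_t$, and $\epsilon_t=\xi_t+g(\eta_t,\eta_{t-1},\dots)$.
- **D2.** They are ARMA$(p,q)$ with $q\ge p$, $\operatorname{rank}\Theta_q=|A|$ and $F$ absolutely continuous.
- **D3.** They are ARMA$(p,q)$ with $p>q$ and $F$ analytic, and either $p=1$ or $\Phi_p$ is nonsingular.

**Theorem 1.**

1. *$w$ and $w^*$ are convex conjugates. For $\mu\in M$, these statements are equivalent:*

   *i) $u$ rationalizes $\mu$;*

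   *ii) $\mu$ attains $w(u)=\max_{\nu\in M}[\nu\cdot u-w^*(\nu)]$;*

   *iii) $u$ attains $w^*(\mu)=\sup_v[\mu\cdot v-w(v)]$.*

2. *A frequency can be rationalized if and only if it lies in $M_+$. The function $w^*$ is continuously differentiable on $M_+$, and the set of payoffs rationalizing $\mu\in M_+$ is $\nabla w^*(\mu)+N$.*

3. *If the shocks are diffuse, every $u$ has a unique optimal steady state, $w$ is continuously differentiable, and $w^*$ is strictly convex on $M_+$. The map $\nabla w:N^\perp\to M_+$ is a homeomorphism with inverse $\nabla w^*$. From any initial condition, every strategy with long-run expected average payoff $w(u)$ has long-run expected frequency $\nabla w(u)$.*

Rosaia's theorem is case D1 with $g=0$.⁴ With nondegenerate Gaussian or independent Gumbel innovations, part 3 covers every vector AR(1), every ARMA process with scalar lag polynomials, and almost every vector ARMA process of each order.

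The reasoning behind part 2 runs as follows. If two payoff vectors rationalize one frequency, then one steady state is optimal for both. By an envelope argument, their relative value functions respond identically to an innovation. Large innovations can then steer agents with different histories through the same choices until the difference between the histories has faded. So, along optimal paths, the two value functions differ by a function of $x$ alone.

⁴ I read the smoothness and strict convexity of $w^*$ in that theorem as statements about $M_+$. They can fail on the boundary even for i.i.d. shocks. For instance, if two states each have an action that keeps the agent in place, $w^*$ is affine between the two corresponding frequencies.

### 2.1 Limits of the result

A positive conditional density for the shocks is not enough for either differentiability statement.

**Proposition 2.** *Let $A=\{0,1\}$.*

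*(a) Let $\epsilon_t=\frac34\epsilon_{t-1}+\zeta_t$, where $\zeta_t(0)$ and $\zeta_t(1)-\zeta_t(0)$ are independent standard Laplace variables. There is an accessible MDP for which $w$ is not differentiable.*

*(b) Let $\epsilon_t(0)=0$ and $\epsilon_t(1)=\operatorname{sgn}\epsilon_{t-1}(1)+\zeta_t$, with $\zeta_t$ standard normal. There is an accessible MDP in which two payoff vectors $u,v$ with $v-u\notin N$ have the same optimal steady state.*

Hence analyticity cannot be dropped from D3, nor Assumption 1 from part 2. Definition 2 is nonetheless only a sufficient condition. In particular, I do not settle part 3 for all Gaussian ARMA processes with a rank-deficient last coefficient.

## 3 Empirical content and identifying restrictions

The subspace $N$ depends on $T$ alone, so part 2 of Theorem 1 immediately gives the following.

**Corollary 1.** *Restrict payoffs to a linear subspace $\mathcal U$. They are identified from the frequency if and only if $\mathcal U\cap N=\{0\}$. If in addition $\dim\mathcal U=(|A|-1)|X|$, each $\mu\in M_+$ is rationalized by exactly one element of $\mathcal U$.*

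A linear restriction therefore identifies payoffs under serial correlation exactly when it does so under independence. The identified values, of course, depend on the shock process.

**Example.** In Rust's engine model, replacement leads to the lowest mileage $x_1$. Normalize the payoff of replacement to zero at every mileage. An element of $N$ that respects this restriction has $k+W(x)-W(x_1)=0$ for all $x$. Then $k=0$ and $W$ is constant, so the element is zero. With AR(1) shocks of known law, the payoff from keeping the engine is thus identified at every mileage from a single cross-section of buses.

## 4 Inversion

By continuity of $\nabla w^*$, any consistent estimate $\hat\mu\in M$ of $\mu\in M_+$ yields a consistent estimate $\nabla w^*(\hat\mu)$ of the normalized payoffs. It can be computed by Rosaia's Tâtonnement, run with the decreasing steps of the classical subgradient method. The shocks need not be diffuse.

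**Proposition 3.** *Let $\mu\in M_+$ and $u^0\in N^\perp$. Set $u^{n+1}=u^n+\gamma_n(\mu-\mu^n)$, where $\mu^n$ is any frequency rationalized by $u^n$. If $\gamma_n>0$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, then $u^n\to\nabla w^*(\mu)$.*

## 5 Extensions

### 5.1 Mixed models

Let $u$ rationalize $\mu$ and $v$ rationalize $\nu$. Adding the optimality inequalities in ii) gives $(\nu-\mu)\cdot(v-u)\ge0$, with equality only if $v$ also rationalizes $\mu$. By part 2,
$$(\nu-\mu)\cdot(v-u)>0\quad\text{whenever }v-u\notin N.$$
Now add to payoffs a permanent type, with a fixed distribution, independent of the innovations. The inequality holds for each type, hence for the population averages. So the identification criterion $\mathcal U\cap N=\{0\}$ remains valid when fixed effects and serial correlation are both present.

### 5.2 Discounting

Fix $\beta\in(0,1)$ and a law of $(x_0,z_0)$ with $z_0\sim P$. The *discounted frequency* of a strategy is $(1-\beta)\sum_t\beta^t\Pr[a_t=a,x_t=x]$. It can be measured by following a cohort from entry.

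**Proposition 4.** *Two payoff vectors $u,v$ admit $\beta$-optimal strategies with the same discounted frequency if and only if $v(a,x)-u(a,x)=W(x)-\beta T(a,x)\cdot W$ for some $W\in\mathbb R^X$ and all $a,x$.*

## A Preliminaries

**Convexity.** Let $g$ be a proper, lower semicontinuous convex function on a Euclidean space. I use the following facts [Rockafellar, 1970, Theorems 12.2, 23.4, 23.5, 25.1, 25.5].

- $g^{**}=g$.
- The statements $y\in\partial g(x)$, $x\in\partial g^*(y)$ and $g(x)+g^*(y)=x\cdot y$ are equivalent.
- $\partial g$ is nonempty on the relative interior of the domain of $g$.
- If $\partial g$ is single-valued on an open set, $g$ is continuously differentiable there.

**Histories.** Let $z_t,z'_t$ result from appending the same $t$ innovations to $z,z'$. Whatever these innovations are,
$$\|z_t-z'_t\|=\sum_j\ell_{j+t}|z^j-z'^j|\to0,\qquad\max_a|e_a(z)-e_a(z')|+\|z_1-z_1'\|\le\|z-z'\|.\tag{3}$$
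If they are drawn from $F$, then with $c_0=\int\|z\|\,dP$,
$$\mathrm E\|z_t\|\le c_0+\sum_j\ell_{j+t}|z^j|\le c_0+\|z\|.\tag{4}$$

**Lemma 1.** *Let $F$ be analytic and $G:\mathbb R^m\to\mathbb R$ be Lipschitz. Then $s\mapsto\int G(s+\zeta)\,dF(\zeta)$ is real-analytic. If it vanishes on a set of positive Lebesgue measure, then $G\equiv0$.*

*Proof.* The function equals $\int G(\zeta)\varphi(\zeta-s)\,d\zeta$, which extends holomorphically to a strip by the bound on $\varphi$. If it vanishes on a set of positive measure, it vanishes everywhere. Each increment $G(\cdot+h)-G$ is then bounded and orthogonal to all translates of $\varphi$. By Wiener's theorem [Rudin, 1991, Theorem 9.5], the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1$. So $G$ is constant, and the constant is zero. ∎

## B Proofs

### B.1 Proof of Theorem 1, part 1

Identify a measure $\rho$ having marginal $P$ with its densities $d\rho(a,x,\cdot)/dP$. These range over a weak\*-compact convex subset of $L^\infty(P)^{A\times X}$. Both sides of (1), the frequency $\mu^\rho$ and the integral $\int e_a\,d\rho$ are linear and weak\*-continuous. So the pairs $(\mu^\rho,\int e_a\,d\rho)$ arising from steady states form a compact convex set.

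Its first projection is $M$. Indeed, (1) applied to functions of $x$ gives $\mu^\rho\in M$, and $\mu\otimes P$ is a steady state for each $\mu\in M$. Therefore the maxima defining $w$ and $w^*$ are attained, and $w^*$ is convex and lower semicontinuous with domain $M$.

Maximizing first over steady states with a given frequency shows that $w$ is the conjugate of $w^*$ and that i) is equivalent to ii). By Appendix A, $w^*$ is the conjugate of $w$, and ii), iii), $\mu\in\partial w(u)$ and $u\in\partial w^*(\mu)$ are equivalent. This argument uses no property of $e$ other than integrability. ∎

### B.2 Proof of Proposition 1

I use the vanishing-discount method; see Arapostathis et al. [1993]. Constants $C$ do not depend on $\beta$.

For $\beta<1$, start discounted value iteration at zero. By (3) the iterates are 1-Lipschitz in $z$. By (4) the $n$-th and $(n+1)$-th differ by at most $C\beta^n(1+\|z\|)$. Their limit $V^\beta$ is 1-Lipschitz, satisfies $(1-\beta)|V^\beta(x,0)|\le C$, and solves
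$$V^\beta(x,z)=\max_a[u(a,x)+e_a(z)+\beta T(a,x)\cdot\bar V^\beta(z)].$$

From $(x,0)$, play uniformly random actions until the time $\tau$ at which state $y$ is reached. This time is independent of the innovations, and $\mathrm E\tau<\infty$ by Accessibility. Using (4) and $1-\beta^\tau\le\tau(1-\beta)$,
$$V^\beta(x,0)\ge-C\,\mathrm E\tau+\mathrm E[\beta^\tau V^\beta(y,z_\tau)]\ge V^\beta(y,0)-2C\,\mathrm E\tau-c_0.$$
Fix a state $x^*$. Since $Z$ is separable, along some sequence $\beta\to1$ the functions $V^\beta-V^\beta(x^*,0)$ converge pointwise to a 1-Lipschitz $V$, and $(1-\beta)V^\beta(x^*,0)$ converges to some $\tilde w$. Dominated convergence gives (2) with $\tilde w$ in place of $w(u)$. Below, $V$ always denotes a function constructed in this way.

Define the *regret* $R(a,x,z)=V(x,z)+\tilde w-Q(a,x,z)$. It is continuous and nonnegative. For every strategy, telescoping gives
$$V(x,z)=\mathrm E\sum_{t<n}\big[u(a_t,x_t)+e_{a_t}(z_t)-\tilde w+R(a_t,x_t,z_t)\big]+\mathrm EV(x_n,z_n).\tag{5}$$
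The last term is bounded by (4). So no strategy averages more than $\tilde w$, and any strategy with zero regret averages $\tilde w$.

Equation (1) is an equality of laws, so it applies to the integrable function $V$. It shows that a steady state pays $\tilde w-\int R\,d\rho$. It remains to find one with zero regret. Draw $z_0\sim P$, always select a maximizer, and average the laws of $(a_t,x_t,z_t)$ over $t<n$. These averages have marginal $P$ and zero regret, and satisfy (1) up to $2\sup|\phi|/n$. Any weak\* cluster point is the required steady state. Hence $\tilde w=w(u)$. ∎

### B.3 Proof of Theorem 1, part 2

#### B.3.1 Large innovations and supports

Write $\operatorname{sp}$ for the largest minus the smallest coordinate of a vector. Say that $b$ is *forced* at $z$ if it is the only maximizer of $Q(\cdot,x,z)$ for every $x$.

**Lemma 2.** *(a) For all $z,h\in Z$, both $\operatorname{sp}V(\cdot,z+rh)$ and $\operatorname{sp}\bar V(z+rh)$ are $o(r)$ as $r\to\infty$.*

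*(b) Let $B\subset Z$ be bounded and $b\in A$. For all large $r$, the action $b$ is forced throughout $B+r(h_b,0,0,\dots)$.*

*Proof.* The shocks are the same in all states, so (2) gives $\operatorname{sp}V(\cdot,z)\le\operatorname{sp}u+\operatorname{sp}\bar V(z)$. Also $\operatorname{sp}\bar V(z)\le\mathrm E\operatorname{sp}V(\cdot,z_1)$. By iteration, for every $n\ge1$ both spans are at most
$$n\operatorname{sp}u+\operatorname{sp}V(\cdot,0)+2\,\mathrm E\|z_n\|.$$
Apply this at $z+rh$ and divide by $r$. By (4), the upper limit is at most $2\sum_j\ell_{j+n}|h^j|$. Letting $n\to\infty$ proves (a).

By (a) and Assumption 2, $Q(b,x,\cdot)-Q(a,x,\cdot)\to\infty$ along $r(h_b,0,\dots)$ for $a\ne b$. Since $Q$ is 1-Lipschitz by (3), (b) follows. ∎

Let $\rho$ be an optimal steady state and $\Gamma$ its topological support. Call a pair $(x,z)$ *active* if for every $\zeta\in\mathbb R^m$ there is an action $a$ with $(a,x,(\zeta,z))\in\Gamma$.

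**Lemma 3.** *(a) If $(a,x,z)\in\Gamma$, then $R(a,x,z)=0$, and $(y,z)$ is active whenever $T(y|a,x)>0$.*

*(b) For every $b,x$ there are $z,\zeta$ such that $(x,z)$ is active and $(b,x,(\zeta,z))\in\Gamma$. In particular, $\mu^\rho\in M_+$.*

*Proof.* (a) The regret is continuous and zero almost everywhere, so it vanishes on $\Gamma$. Fix $\zeta$ and a neighborhood $O$ of $(\zeta,z)$. Choose neighborhoods $O_1$ of $\zeta$ and $O_2$ of $z$ whose concatenations lie in $O$. By (1) and full support,
$$\rho(A\times\{y\}\times O)\ge\rho(\{(a,x)\}\times O_2)\,T(y|a,x)\,F(O_1)>0.$$
As $A$ is finite, $\Gamma$ contains $(a',y,(\zeta,z))$ for some $a'$.

(b) By (a), the set $Y$ of states belonging to an active pair is nonempty. Let $(x,z)$ be active and let $b$ be any action. Choose $\zeta$ so that $b$ is forced at $(\zeta,z)$. By (a), the action accompanying $(x,(\zeta,z))$ in $\Gamma$ must be $b$, and all successors of $x$ under $b$ lie in $Y$. Accessibility gives $Y=X$. ∎

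#### B.3.2 Identification

Suppose that $u$ and $v$ both rationalize $\mu$. A steady state $\rho$ attaining the maximum that defines $w^*(\mu)$ is optimal under both. Let $V_u,V_v$ be their solutions of (2), and put
$$D=V_v-V_u,\qquad d=v-u,\qquad k=w(v)-w(u).$$
Both regrets vanish on the support $\Gamma$ of $\rho$.

*Step 1. If $(x,z)$ is active, then $D(x,(s,z))$ does not depend on $s\in\mathbb R^m$.*

Start at $(x,(s,z))$. At each date take the first action, in a fixed order, such that $(a_t,x_t,z_t)\in\Gamma$. This rule is Borel. By Lemma 3(a) it is always defined, and it has zero regret under both payoff vectors.

Write $z_t(s')=(\zeta_t,\dots,\zeta_1,s',z)$. An agent starting at $(x,(s',z))$ can generate the same process $(a_t,x_t)$ by acting as if the initial innovation had been $s$. Apply (5) at both starting points and subtract. The terminal terms differ by at most $\ell_n|s'-s|\to0$. So for both $V=V_u$ and $V=V_v$,
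$$V(x,(s',z))-V(x,(s,z))\ \ge\ J_s(s')\equiv\sum_{t\ge0}\mathrm E\big[e_{a_t}(z_t(s'))-e_{a_t}(z_t(s))\big],\tag{6}$$
with equality at $s'=s$.

Each map $s'\mapsto e_a(z_t(s'))$ is $L_t$-Lipschitz. By the theorems of Rademacher and Fubini, for Lebesgue-almost every $s$ all these maps are almost surely differentiable at $s$. For such $s$, dominated convergence shows that $J_s$ is differentiable at $s$. The functions $V_u(x,(\cdot,z))$ and $V_v(x,(\cdot,z))$ are also differentiable almost everywhere. At a common point of differentiability, (6) makes both gradients equal to $\nabla J_s(s)$. Thus $D(x,(\cdot,z))$ is Lipschitz with zero gradient almost everywhere, and so it is constant.

The constant is $\bar D(x,z)$. Subtracting the two versions of (2) now gives
$$\bar D(x,z)+k=d(a,x)+T(a,x)\cdot\bar D((\zeta,z))\tag{7}$$
whenever $(x,z)$ is active and $(a,x,(\zeta,z))\in\Gamma$.

*Step 2. If $(x,z)$ and $(x,z')$ are active, then $\bar D(x,z)=\bar D(x,z')$.*

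Fix $b$. By Lemma 2(b), there is one innovation $\zeta$ such that $b$ is forced under $u$ at both $z_1=(\zeta,z)$ and $z_1'=(\zeta,z')$. Then $(b,x,z_1)$ and $(b,x,z_1')$ lie in $\Gamma$, and (7) yields
$$\bar D(x,z)-\bar D(x,z')=T(b,x)\cdot[\bar D(z_1)-\bar D(z_1')].$$
Hence some $x_1$ with $T(x_1|b,x)>0$ satisfies
$$|\bar D(x,z)-\bar D(x,z')|\le|\bar D(x_1,z_1)-\bar D(x_1,z_1')|.$$
Both new pairs are active, so the argument can be repeated. After $n$ rounds the right side is at most $2\|z_n-z'_n\|$. By (3) this tends to zero, however large the chosen innovations are.

*Step 3. Conclusion.*

Let $W(x)$ be the common value of $\bar D(x,z)$ over active pairs with state $x$. By Lemma 3 and (7),
$$W(x)+k=d(b,x)+T(b,x)\cdot W\quad\text{for every }b,x.$$
So $d\in N$. Conversely, adding an element of $N$ to $u$ changes the payoff of all steady states by the same constant.

Only points of $M_+$ can be rationalized, by Lemma 3(b). All of them can, because $M_+$ is the relative interior of the domain of $w^*$. For $\mu\in M_+$, the set $\partial w^*(\mu)$ is therefore a single translate of $N$. The restriction of $w^*$ to the affine hull of $M$ then has a unique subgradient at each point of $M_+$, and is continuously differentiable there. ∎

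### B.4 Proof of Theorem 1, part 3

#### B.4.1 A finite-dimensional state for ARMA shocks

Write $e(z)=\sum_k\Psi_kz^k$. Let $\Psi\zeta$ denote the sequence $(\Psi_t\zeta)_{t\ge0}$, and let $S$ be the left shift of sequences. Define
$$H=\operatorname{Span}\{S^j\Psi\zeta:\ j\ge0,\ \zeta\in\mathbb R^m\},\qquad f(z)=\sum_jS^j\Psi z^j.$$
The coordinate $f_t(z)$ is the contribution of $z$ to the shock $t$ periods ahead. Every $f\in H$ satisfies
$$f_t=\sum_{k=1}^p\Phi_kf_{t-k}\quad\text{for }t\ge\max(p,q+1).\tag{8}$$
So $n=\dim H$ is finite, and $z\mapsto f(z)$ is a continuous linear map onto $H$. By the Cayley–Hamilton theorem,
$$H=\sum_{j<n}S^j\Psi\mathbb R^m.\tag{9}$$
In cases D2 and D3, the law of $f(z)$ under $P$ is therefore absolutely continuous on $H$.

We have $e(z)=f_0(z)$ and $f((\zeta,z))=Sf(z)+\Psi\zeta$. By construction, $V$ then depends on $z$ only through $f(z)$. I regard $V,\bar V,Q$ as functions on $H$, so that
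$$\bar V(y,f)=\int V(y,Sf+\Psi\zeta)\,dF(\zeta).$$
A linear right inverse of $z\mapsto f(z)$ shows that they are Lipschitz and that Lemma 2 holds on $H$, with forcing direction $\Psi h_b$.

#### B.4.2 Ties

**Lemma 4.** *If the shocks are diffuse, $Q(a,x,z)\neq Q(b,x,z)$ for all $x$, all $a\ne b$ and $P$-almost all $z$.*

*Proof. Case D1.* By construction $\bar V$ depends only on the history of $\eta$. Given that history, a tie confines the current $\xi$ to a hyperplane.

*Case D2.* I claim that $(v,0,0,\dots)\in H$ for all $v\in\mathbb R^A$. Otherwise there is $\theta_0\ne0$ such that $\theta_0\cdot f_0=0$ whenever $f\in H$ and $Sf=0$. As $H$ is finite-dimensional, there is then a finite relation $\sum_{t\ge0}\theta_t\cdot f_t=0$ on $H$. That is,
$$\sum_t\theta_t'\Psi_{t+j}=0\quad\text{for all }j\ge0.$$
Put $\theta(s)=\sum_t\theta_ts^{-t}$, $\Phi(s)=I-\sum_k\Phi_ks^k$ and $\Theta(s)=\sum_k\Theta_ks^k$. Since $\sum_k\Psi_ks^k=\Phi(s)^{-1}\Theta(s)$, the rational function $K(s)=\theta(s)'\Phi(s)^{-1}\Theta(s)$ is a polynomial in $1/s$ without constant term. Let $\Theta_q^+$ be a right inverse of $\Theta_q$. As $s\to\infty$ we have $\Theta(s)\Theta_q^+=s^q(I+o(1))$. Because $q\ge p$,
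$$\theta(s)'=K(s)\,\Theta_q^+\,[\Theta(s)\Theta_q^+]^{-1}\,\Phi(s)\to0.$$
This contradicts $\theta_0\ne0$ and proves the claim.

Take $v$ to be the unit vector of action $a$. Along $(v,0,\dots)$, the function $\bar V$ is constant and $Q(a,x,\cdot)-Q(b,x,\cdot)$ has slope one. So ties are Lebesgue-null in $H$.

*Case D3 with $p=1$.* Here $f\mapsto f_0$ identifies $H$ with $\mathbb R^A$, and $\Psi\mathbb R^m=H$. Let $h\in H$ correspond to the unit vector of $a$, and write $Sh=\Psi s$. By Lemma 1, $Q(a,x,f+rh)-Q(b,x,f+rh)$ is analytic in $r$. It tends to infinity by Lemma 2(a). Its zeros are thus isolated, and ties are Lebesgue-null.

*Case D3 with $\Phi_p$ nonsingular.* Equation (8) at $t=p$ shows that $Sf=0$ implies $f=0$. So $S$ is invertible on $H$. I prove the following statement.

> If the coordinates of $\lambda\in\mathbb R^X$ sum to zero and $\alpha$ is a nonconstant affine function on $H$, then $\mathcal E=\{f:\lambda\cdot\bar V(f)=\alpha(f)\}$ is Lebesgue-null.

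Ties are the case $\lambda=T(a,x)-T(b,x)$ and $\alpha(f)=u(b,x)-u(a,x)+f_0(b)-f_0(a)$.

Applying $S^{-n}$ to (9) shows that the spaces $S^{-j}\Psi\mathbb R^m$, $j\ge1$, span $H$. Let the *index* of $\alpha$ be the least $j\ge1$ such that $\alpha$ is nonconstant on $S^{-j}\Psi\mathbb R^m$. If the statement fails, take a counterexample $(\lambda,\alpha)$ with the smallest index $j$.

By Fubini's theorem and translation invariance, there is a bounded set $B\subset H$ of positive measure such that $\{s:f+S^{-1}\Psi s\in\mathcal E\}$ has positive measure for every $f\in B$. Define
$$\tilde\alpha(f)=\alpha\big(S^{-1}(f-\Psi\,\mathrm E\zeta)\big),\qquad G(f)=\lambda\cdot V(\cdot,f)-\tilde\alpha(f).$$
Then
$$(\lambda\cdot\bar V-\alpha)(f+S^{-1}\Psi s)=\int G\big(Sf+\Psi(s+\zeta)\big)\,dF(\zeta).$$
Lemma 1 gives
$$G(Sf+\Psi s)=0\quad\text{for all }f\in B\text{ and all }s\in\mathbb R^m.\tag{10}$$

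If $j=1$, then $\tilde\alpha$ grows linearly along some direction $\Psi s$. But $\lambda\cdot V$ grows sublinearly by Lemma 2(a), contradicting (10).

If $j>1$, choose an action $c$ and a number $r$ so that $c$ is forced throughout $\tilde B=SB+r\Psi h_c$. This set has positive measure. Since the coordinates of $\lambda$ sum to zero, (2) gives, on $\tilde B$,
$$\lambda\cdot V(\cdot,f)=\lambda\cdot u(c,\cdot)+\tilde\lambda\cdot\bar V(f),\qquad\tilde\lambda=\sum_x\lambda_xT(c,x).$$
The coordinates of $\tilde\lambda$ sum to zero. By (10), $\tilde\lambda\cdot\bar V=\tilde\alpha-\lambda\cdot u(c,\cdot)$ on $\tilde B$. This is a counterexample of index $j-1$, a contradiction. ∎

#### B.4.3 Uniqueness of the steady state

**Lemma 5.** *If the shocks are diffuse, the optimal steady state is unique.*

*Proof.* Consider the Markov chain $(x_t,z_t)$ obtained by always taking the first maximizer in (2). Every invariant law of this chain has marginal $P$ on $Z$. By Proposition 1 and Lemma 4, invariant laws correspond one-to-one to optimal steady states.

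Suppose there are two. The positive and negative parts of their difference are invariant, so there are mutually singular invariant laws $\nu,\nu'$.

Call a function of $(x_0,z_0)$ *sufficient* if it determines the conditional law of $(x_t,\zeta_t,\dots,\zeta_1)$ for every $t$. The images $\hat\nu,\hat\nu'$ of $\nu,\nu'$ under such a function are also mutually singular. Indeed, by invariance, the marginals of $\nu$ and $\nu'$ on $(x,z^0,\dots,z^{t-1})$ arise from $\hat\nu$ and $\hat\nu'$ through one common kernel. Their total variation distance is thus at most that of $\hat\nu,\hat\nu'$, and it converges to that of $\nu,\nu'$ as $t\to\infty$. I now contradict this singularity.

*Case D1.* Let $\omega_t=(\eta_t,\eta_{t-1},\dots)$. The function $(x_0,\omega_{-1},\zeta_0)$ is sufficient. In the stationary chain with law $\nu$, let
$$Y_t=\{x:\Pr[x_t=x\mid\omega_{t-1}]>0\}.$$
The innovation $\zeta_t$ is independent of $(x_t,\omega_{t-1})$. Given $(x_t,\omega_t)$, every action has positive probability because $\xi_t$ has full support. Hence $Y_{t+1}$ is almost surely the set of all possible successors of $Y_t$.

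It follows that $Y_0$ is a function of $\omega_{-t}$ for every $t\ge1$. By Kolmogorov's zero-one law it is almost surely constant. It then equals its own set of successors, so it is $X$. The same holds for $\nu'$. Thus $\hat\nu$ and $\hat\nu'$ are equivalent, a contradiction.

*Cases D2 and D3.* The function $(x_0,f(z_0))$ is sufficient. By Lemma 3(b), there are active pairs $(x,z)$ for $\nu$ and $(x,z')$ for $\nu'$ with the same state $x$. By (9), choose $\delta_1,\dots,\delta_n\in\mathbb R^m$ with
$$\sum_{t=1}^nS^{n-t}\Psi\delta_t=S^n\big(f(z)-f(z')\big),$$
and put $\delta_{n+1}=0$.

Fix $b$. For $t=1,\dots,n+1$, append $\zeta_t$ to the first history and $\zeta_t+\delta_t$ to the second. By Lemma 2(b), each $\zeta_t$ can be chosen to force $b$ at both new histories. Follow one sequence of states that has positive probability under $b$. By Lemma 3(a), both paths stay in their respective supports. They end with the same value $f^*$ of $f$. So the supports of $\hat\nu$ and $\hat\nu'$ share a point $(y,f^*)$ at which $b$ is forced.

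The remaining step is the continuous-component argument of Meyn and Tweedie [2009, Chapter 6]. By Lemma 2(b) and continuity, there are a neighborhood $U$ of $f^*$ and a nonempty open set $O\subset(\mathbb R^m)^n$ such that $b$ is forced throughout when $f\in U$ and the next $n$ innovations lie in $O$. The $n$-step transition law from $(y,f)$ therefore dominates a nonzero product measure $m_f$. Its first factor is the law of the state after $n$ uses of $b$. Its second is the image of $F^n$, restricted to $O$, under
$$(\zeta_1,\dots,\zeta_n)\mapsto S^nf+\sum_tS^{n-t}\Psi\zeta_t.$$
By (9), this image is a translate of a fixed absolutely continuous measure. So $f\mapsto m_f$ is continuous in total variation.

Take a Borel set $\mathcal B$ with $\hat\nu(\mathcal B)=0=\hat\nu'(\mathcal B^c)$. By invariance, $m_f(\mathcal B)=0$ for $\hat\nu$-almost every point of $\{y\}\times U$. Since $(y,f^*)$ is in the support, continuity gives $m_{f^*}(\mathcal B)=0$. In the same way $m_{f^*}(\mathcal B^c)=0$. This contradicts $m_{f^*}\neq0$. ∎

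#### B.4.4 Conclusion

By Lemma 5 and part 1, $\partial w(u)$ is always a singleton. So $w$ is continuously differentiable. If $w^*$ were affine on a segment in $M_+$, a payoff vector rationalizing the midpoint would rationalize both endpoints. Hence $w^*$ is strictly convex on $M_+$. By part 2, the continuous maps $\nabla w:N^\perp\to M_+$ and $\nabla w^*$ are mutually inverse.

Finally, take a strategy whose expected average payoff converges to $w(u)$, and a limit point $\mu$ of its expected frequencies. Under any $v$, its average payoff tends to $w(u)+\mu\cdot(v-u)$ along a subsequence. By Proposition 1 this is at most $w(v)$. Thus $\mu=\nabla w(u)$. ∎

### B.5 Proof of Proposition 2

In both parts let $\delta_t=\epsilon_t(1)-\epsilon_t(0)$ and $u(0,\cdot)=0$.

**(a)** Put $\kappa=3/4$. Then $\delta_t=\kappa\delta_{t-1}+\xi_t$, with $\xi_t$ standard Laplace. For $L\ge1$ define $\lambda_1,\lambda_2,\lambda_3$ by
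$$\lambda_1+\lambda_2s+\lambda_3s^2=C\,\big(s-\exp(-L)\big)\big(s-\exp(-L/\kappa)\big),$$
where $C$ is chosen so that $\lambda_1+\lambda_2+\lambda_3=1/(\kappa+\kappa^2)=16/21$. Set $\lambda_{-i}=-\lambda_i$. Fix $L$ so large that $|\lambda_1|+|\lambda_2|+|\lambda_3|<1$. Then $\lambda=\pi_1-\pi_0$ for two strictly positive probability vectors $\pi_0,\pi_1$ on $\{\pm1,\pm2,\pm3\}$.

The states are $o$ and the pairs $(i,1),(i,2)$. From $o$, action $a$ leads to $(i,1)$ with probability $\pi_a(i)$. The state then moves to $(i,2)$ and back to $o$, regardless of actions. In both states of branch $i$, action 1 has structural payoff $-iL$. Applying (2) twice gives
$$Q(1,o,z)-Q(0,o,z)=u(1,o)+\delta+\sum_i\lambda_iB_{iL}(\delta),$$
where $\delta=e_1(z)-e_0(z)$ and
$$B_c(\delta)=\mathrm E(\kappa\delta+\xi_1-c)^++\mathrm E(\kappa^2\delta+\kappa\xi_1+\xi_2-c)^+.$$

For a symmetric integrable variable $Y$ we have $\mathrm E(Y+t)^+=t^++\mathrm E(Y-|t|)^+$. The density of $\kappa\xi_1+\xi_2$ is a linear combination of $\exp(-|y|)$ and $\exp(-|y|/\kappa)$. So for $|\delta|\le1\le|c|$,
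$$B_c(\delta)=1\{c<0\}\,[(\kappa+\kappa^2)\delta-2c]+\alpha_1\exp(-|c|)+\alpha_2\exp(-|c|/\kappa),$$
where $\alpha_1,\alpha_2$ depend only on $\delta$ and the sign of $c$. The choice of $\lambda$ cancels both exponentials. It leaves $\sum_i\lambda_iB_{iL}(\delta)=-\delta+\text{constant}$ on $[-1,1]$.

For a suitable $u(1,o)$, the agent at $o$ is therefore indifferent whenever $|\delta|\le1$. Let $o$ be visited every third period, with a uniform phase independent of the innovations. Breaking all ties toward 0, or all toward 1, gives two optimal steady states. Their values of $\mu(1,o)$ differ by at least $\Pr[|\delta_0|\le1]/3>0$. So $\partial w(u)$ is not a singleton.

**(b)** An innovation with $|\zeta_t|>1$ determines the sign of $\delta_t$. Hence $\delta_t$ is an integrable function of $z_t$, and Definition 1 applies.

Let $X=\{o,+,-\}$. From $o$, action 1 leads to $+$ and action 0 to $-$. Both states lead back to $o$. Set $u(1,\pm)=\pm1$ and $u(1,o)=\theta$.

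In any steady state, the conditional probability $\chi(z)$ of state $o$ satisfies $\chi(z_{t+1})=1-\chi(z_t)$. By ergodicity of the two-step shift, $\chi=1/2$. Myopic choice is best in states $\pm$. Given this, the gain from action 1 at $o$ is $\theta+\delta+B(\operatorname{sgn}\delta)$, where
$$B(s)=\mathrm E(s+\zeta+1)^+-\mathrm E(s+\zeta-1)^+$$
is strictly increasing. For every $\theta\in(-B(1),-B(-1))$ the gain has the sign of $\delta$. The same steady state is thus optimal on this whole interval. A change in $\theta$ alone is not in $N$, because $\mu(1,o)$ is not constant on $M$. ∎

### B.6 Proof of Proposition 3

The iterates stay in $N^\perp$. Let $u^*=\nabla w^*(\mu)$ and $\Delta_n=w^*(\mu)-\mu\cdot u^n+w(u^n)\ge0$. Since $\mu^n\in\partial w(u^n)$, we have $(\mu-\mu^n)\cdot(u^*-u^n)\ge\Delta_n$. Hence
$$|u^{n+1}-u^*|^2\le|u^n-u^*|^2-2\gamma_n\Delta_n+2\gamma_n^2.$$
So $|u^n-u^*|$ converges and $\liminf\Delta_n=0$. A subsequence then converges to a point of $N^\perp$ that rationalizes $\mu$. By Theorem 1 this point is $u^*$, and therefore $|u^n-u^*|\to0$. ∎

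### B.7 Proof of Proposition 4

A difference of the stated form adds $\mathrm EW(x_0)$ to the discounted payoff of every strategy. This proves sufficiency.

For necessity, let two strategies be optimal under $u$ and $v$ respectively, with the same discounted frequency. Their expected discounted shocks must be equal, so each is optimal under both vectors. For one of them, let
$$\rho=(1-\beta)\sum_t\beta^t\operatorname{Law}(a_t,x_t,z_t).$$
Define regrets from the functions $V^\beta$ of Section B.2. The discounted version of (5) shows that both regrets vanish $\rho$-almost everywhere.

The proof of Lemma 2 applies to $V^\beta$, since $\beta\le1$. The $(x,z)$-marginal of $\rho$ dominates $\beta$ times the one-step image of $\rho$. So the displayed inequality in the proof of Lemma 3 holds with an extra factor $\beta$, and that lemma applies too.

Now repeat Section B.3.2. In (6), the $t$-th term is multiplied by $\beta^t$. In (7), $k=0$ and $T$ is replaced by $\beta T$. The arguments of Steps 1 and 2 are unaffected, and Step 3 gives $W(x)=v(a,x)-u(a,x)+\beta T(a,x)\cdot W$ for all $a,x$. ∎
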